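# COMPLETENESS AND EXACT ALIASING FOR SAMPLES ON INTERLEAVING SPIRALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Benedetto and Wu constructed Fourier frames on $M$ equally spaced Archimedean spirals of pitch 1 for every disc of radius $R<M/2$. We ask for which larger discs the samples still determine the signal. The full curves do so exactly when $R\le M$, but no uniformly discrete subset does so for any $R>M/2$. The transition occurs when the number of samples in the first $T$ turns is of order
$$N(T)=T\exp\big(\pi\sqrt{2T}-3\big).$$
If a single spiral carries $(D+o(1))N(T)$ samples, where $D>0$, then the completeness radius is $\min(1,\frac12+D)$. For $M$ spirals we prove an upper bound for all locally finite sets. It is exact when each spiral has a density in this sense and, on the spirals of density zero, the number of samples per turn grows faster than the length of the turn.

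## 1. INTRODUCTION

We shall study when a signal supported in a disc is determined by samples of its Fourier transform on interleaving spirals. Motivated by MRI, Benedetto and Wu [1], [2] used Beurling's theory of balayage [3] to place Fourier frames on these curves. Jaming, Negreira, and Romero [7] proved that the bandwidth so obtained on a spiral is the limit of stable reconstruction, and that approximate aliasing occurs beyond it. Other trajectories are treated in [9].

These results do not say whether two different signals can have exactly the same samples. On the line, the corresponding problem is solved by the Beurling–Malliavin theorem [4]. We know of no earlier solution on a spiral. The answer is quite different from the linear one. A spiral determines signals of twice the stable bandwidth, and all of this gain is lost under sampling at a fixed rate, however high. We find the rate at which it is recovered, including the constant.

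Our tools are classical. We use Carleman's formula [11], scaling limits of plurisubharmonic functions as in [10], and Hörmander's estimates [5]. Extension from a curve by cutting off and solving a $\bar\partial$ equation is also standard, e.g., [8]. The difficulty is that the complexified spiral contains a mirror image of the real one, which doubles the bandwidth needed for exact extension. We extend approximately from one half of the curve and remove the error by a Fredholm argument.

Section 2 contains definitions and the case of the full curves. The theorem is stated in Section 3 and illustrated in Section 4. Section 5 proves the lower bound. The weights of Section 6 are used in Section 7 to prove the upper bound.

## 2. SPIRALS AND COMPLETENESS

Let $PW_R$ be the space of Fourier transforms of elements of $L^2(\bar B(0,R))$, where $\bar B(0,R)\subseteq\mathbf R^2$ and the kernel is $e^{-2\pi ix\cdot\lambda}$. Each $f\in PW_R$ is entire on $\mathbf C^2$, and
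$$|f(z)|\le \|f\|_{L^\infty(\hat{\mathbf R}^2)}\,e^{2\pi R|\operatorname{Im}z|}.\tag{1}$$

**Definition 1** *A set $\Lambda\subseteq\hat{\mathbf R}^2$ is a* uniqueness set *for $PW_R$ if no nonzero $f\in PW_R$ vanishes on $\Lambda$. Equivalently, the exponentials with frequencies in $\Lambda$ are complete in $L^2(\bar B(0,R))$. The* completeness radius *$\mathcal R(\Lambda)$ is the supremum of such $R\geq0$.*

**Remark 2** If a nonzero entire function $f$ vanishes on $\Lambda$ and satisfies
$$|f(z)|\le C\exp\big(2\pi R|\operatorname{Im}z|+C|z|^{7/8}\big),\tag{2}$$
then $\mathcal R(\Lambda)\le R$. Indeed, let $\mu$ be the Fourier transform of a nonzero Gevrey function of order $16/15$ supported in $\bar B(0,\delta)$. Then $|\mu(z)|\le C\exp(2\pi\delta|\operatorname{Im}z|-c|z|^{15/16})$, and $f\mu\in PW_{R+\delta}$ by the Paley–Wiener Theorem.

**Definition 3** *Let $\mathbf e(\theta)=(\cos2\pi\theta,\sin2\pi\theta)$, and let $a_1,\dots,a_M\in\mathbf R$ be distinct modulo 1. Set*
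$$\gamma_k(t)=t\,\mathbf e(t-a_k),\qquad A_k=\gamma_k([0,\infty)),\qquad A=\bigcup_{k=1}^MA_k .$$

The spirals of [1] correspond to $a_k=k/M$. Other pitches are obtained by dilation. We allow $t=x+iy$ to be complex, and a computation gives
$$|\operatorname{Im}\gamma_k(t)|=\tfrac12\,\big|te^{2\pi y}-\bar te^{-2\pi y}\big|.\tag{3}$$

For $z\in\mathbf C^2$ write $r^2=z_1^2+z_2^2$ and $\zeta_\pm=z_1\pm iz_2$. Even entire functions of $r$ are entire functions of $z$, and $|\operatorname{Im}r|\le|\operatorname{Im}z|$. If $r\ne0$, then $z=r\mathbf e(\theta)$ for some $\theta\in\mathbf C$, and
$$\zeta_\pm=re^{\pm2\pi i\theta},\qquad |z|^2=|r|^2\cosh(4\pi\operatorname{Im}\theta).\tag{4}$$
Where $r^2\notin(-\infty,0]$ we take $\operatorname{Re}r>0$, and we use $(r,\theta)$, with $\theta\in\mathbf C/\mathbf Z$, as coordinates.

**Example 4** The set $A$ is a uniqueness set for $PW_R$ if and only if $R\le M$. The entire function
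$$\Pi_k(z)=z_1\sin2\pi a_k+z_2\cos2\pi a_k-r\sin2\pi r$$
vanishes on $A_k$ and satisfies (2) with $R=1$. Thus $\mathcal R(A)\le M$.

Conversely, let $f\in PW_M$ vanish on $A$. Then $f(\gamma_k(t))=0$ for negative $t$ as well. For real $\theta$, the function $s\mapsto f(s\mathbf e(\theta))$ is square integrable, has spectrum in $[-M,M]$, and vanishes on the cosets $\theta+a_k+\mathbf Z$ and $\frac12-\theta-a_k+\mathbf Z$. For almost every $\theta$ these $2M$ cosets are distinct. Division by the corresponding sines and Liouville's theorem give $f=0$.

## 3. THE COMPLETENESS THEOREM

The following is known for one spiral. The first assertion is in [1], and the second follows from Theorems A and D of [7].

**Theorem 5** *Let $M=1$. If $R<1/2$, then $A$ contains a uniformly discrete Fourier frame for $PW_R$. If $R>1/2$, it contains none.*

By Example 4, the failure of stability need not entail a failure of uniqueness. To decide uniqueness, let $\Lambda\subseteq A$ be locally finite, and set
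$$n_k(T)=\#\{t\in[0,T]:\gamma_k(t)\in\Lambda\},\qquad N(T)=Te^{\kappa\sqrt T-3},\qquad\kappa=\pi\sqrt2,$$
$$D_k=\limsup_{T\to\infty}\frac{n_k(T)}{N(T)}\in[0,\infty].$$
Number the spirals so that $D_1\ge\dots\ge D_M$, and put $D_{M+1}=0$.

**Theorem 6** *(a) For every locally finite $\Lambda\subseteq A$,*
$$\mathcal R(\Lambda)\le\min_{0\le m\le M}\Big(\frac{M+m}2+D_{m+1}\Big).\tag{5}$$

*(b) Equality holds in (5) if $n_k(T)/N(T)\to D_k$ for every $k$, and*
$$\frac{n_k(T+1)-n_k(T)}{T}\to\infty\quad\text{for every }k\le M\text{ with }D_k=0.\tag{6}$$

The integer $m$ counts the spirals on which a function vanishing on $\Lambda$ vanishes identically. For the sets considered in [1] we obtain the following.

**Corollary 7** *If $\Lambda\subseteq A$ is uniformly discrete, then $\mathcal R(\Lambda)\le M/2$. Equality holds if, on each spiral, the curve distance between consecutive points of $\Lambda$ is eventually at most $1/M$.*

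We make no assertion about uniqueness at the endpoint $R=\mathcal R(\Lambda)$.

## 4. EXAMPLES OF ALIASING ON SPIRALS

**Example 8** Let $M=1$ and $\Lambda=\{\gamma_1(c\log^2n):n\ge1\}$, where $c>0$. Then $\mathcal R(\Lambda)=1$ if $c<1/(2\pi^2)$, and $\mathcal R(\Lambda)=1/2$ if $c\ge1/(2\pi^2)$.

**Example 9** Let $M=1$ and $0<D<\infty$. Define $t_n$ by $DN(t_n)=n$, and let $\Lambda=\{\gamma_1(t_n)\}$. Then $\mathcal R(\Lambda)=\min(1,\frac12+D)$.

Take $D$ small and apply (12) below. It follows that for every $R>1/2$ there are $c>0$ and a nonzero $f\in PW_R$ such that $|f(\gamma_1(t))|\le e^{-cN(t)}$ for all large $t>0$. For $R\le1$, no such $f$ vanishes on the whole spiral.

**Example 10** If all $M$ spirals are sampled as in Example 9, then $\mathcal R(\Lambda)=\min(M,\frac M2+D)$. Thus the densities of different spirals do not add. If the spirals are sampled as in Example 8, and exactly $j$ of them have $c<1/(2\pi^2)$, then $\mathcal R(\Lambda)=(M+j)/2$.

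## 5. ZERO BOUNDS

For $t=x+iy$ with $x>0$, and for $\alpha>0$, set
$$\sigma=2\pi|y|-\kappa\sqrt x+3,\qquad \xi_\alpha(t)=t^\alpha e^{\kappa\sqrt t}.$$
The function $\arg\xi_\alpha=\alpha\arg t+\kappa\operatorname{Im}\sqrt t$ is odd and increasing in $y$. If $\sigma\le3$, then $|y|\le\sqrt{x/2}$, and hence
$$\operatorname{Re}\sqrt t=\sqrt x+O(x^{-1/2}),\qquad \operatorname{Im}\sqrt t=\frac y{2\sqrt x}+O(x^{-1}).$$
Using (3) and $\kappa^2=2\pi^2$, we obtain, uniformly as $x\to\infty$,
$$2|\operatorname{Im}\gamma_k(t)|=N(x)(e^\sigma+o(1)),\qquad|\xi_\alpha|\sim x^\alpha e^{\kappa\sqrt x}\qquad(\sigma\le3),\tag{7}$$
$$|\arg\xi_\alpha|=\frac\pi2+\frac{\kappa\,(\sigma+2\alpha-3+o(1))}{4\pi\sqrt x}\qquad(|\sigma|\le3).\tag{8}$$

**Lemma 11** *Let $g\not\equiv0$ be entire, with $n(T)$ zeros in $[0,T]$. Let $a\ge0$, and suppose $\log|g(t)|\le\pi N(x)(ae^\sigma+o(1))$ uniformly for $\sigma\le1$ as $x\to\infty$. Then $\liminf n(T)/N(T)\le a$.*

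*Proof.* Let $\xi=\xi_{3/2}$. With $s=\sqrt t$ we have $\log\xi=\kappa s+3\log s$. This map has a holomorphic inverse, with $\operatorname{Im}s$ bounded, on a half-strip $\{\log|\xi|>C,\ |\arg\xi|<2\}$. Thus $G(\xi)=g(t)$ is holomorphic near $\{\operatorname{Re}\xi\ge0,\ |\xi|\ge\rho_0\}$ for large $\rho_0$.

On this set $\sigma\le o(1)$ by (8), and $N(x)\sim c_0|\xi|/\log|\xi|$ by (7), where $c_0=\kappa e^{-3}$. Hence
$$\log|G(\xi)|\le(\pi a+o(1))\,c_0|\xi|/\log|\xi|.$$
Let $\nu(v)$ count the zeros of $G$ in $(\rho_0,v]$. Carleman's formula [11, §3.7] gives
$$\int_{\rho_0}^\rho\frac{\nu(v)}{v^2}dv\le\frac1{2\pi}\int_{\rho_0}^\rho\Big(\frac1{v^2}-\frac1{\rho^2}\Big)\log|G(iv)G(-iv)|\,dv+\frac1{\pi\rho}\int_{-\pi/2}^{\pi/2}\log|G(\rho e^{i\phi})|\cos\phi\,d\phi+O(1).$$
The right side is at most $(a+o(1))c_0\log\log\rho$. If $n(T)\ge a'N(T)$ for large $T$, the left side is at least $(a'-o(1))c_0\log\log\rho$. Therefore $a'\le a$. ∎

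The next lemma shows that each spiral on which $f$ is very small uses up bandwidth $1/2$, and that each spiral on which $f$ vanishes uses up a further $1/2$.

**Lemma 12** *Let $0\ne f\in PW_R$, $S=\{k:f\circ\gamma_k\equiv0\}$, and $m=\#S$. Suppose that for every $k$ and every $L\ge1$,*
$$\max_{|t-T|\le L}|f(\gamma_k(t))|=O(e^{-LT}),\qquad T\to+\infty.\tag{9}$$
*Then $R_1=R-(M+m)/2$ is nonnegative, and as $|z|\to\infty$,*
$$\log|f(z)|\le2\pi R_1|\operatorname{Im}z|+\pi(M+m)|\operatorname{Im}r|+o(|z|).\tag{10}$$

*Proof.* The functions $u_T(z)=T^{-1}\log|f(Tz)|$ are plurisubharmonic (psh) and locally uniformly bounded above. Also $u_T(z^0/T)\to0$ if $f(z^0)\ne0$. By the compactness theorem for subharmonic functions [6, Theorem 4.1.9], every sequence $T\to\infty$ has a subsequence along which $u_T$ converges, in $L^1_{loc}$ and a.e., to a psh function $u\not\equiv-\infty$. By (1), $u\le2\pi R|\operatorname{Im}z|$. We claim that
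$$v=u-\pi(M+m)|\operatorname{Im}r|$$
is psh. This is clear where $r\notin\mathbf R$. Elsewhere it suffices to show that $v$ agrees a.e. with a psh function, because $u$ and $|\operatorname{Im}r|$ are psh.

Fix $r_0>0$ and $\theta_0\in\mathbf C$ such that the zeros in $r$ of
$$F(r,\theta)=\prod_{k=1}^M\sin\pi(r-\theta-a_k)\prod_{k\in S}\cos\pi(r+\theta+a_k)$$
are simple at $\theta=\theta_0$. For $\theta$ near $\theta_0$ these zeros $r_j(\theta)$ are affine in $\theta$ and uniformly separated, and $|\partial_rF|\ge c>0$ at each of them. Let $b_j(\theta)$ be the residue of $f(r\mathbf e(\theta))/F(r,\theta)$ at $r_j(\theta)$, and put
$$G_T(r,\theta)=\frac{f(r\mathbf e(\theta))}{F(r,\theta)}-\sum_{|r_j(\theta_0)-Tr_0|<Tr_0/2}\frac{b_j(\theta)}{r-r_j(\theta)}.$$
The point $r_j\mathbf e(\theta)$ is either $\gamma_k(r_j)$ for some $k$, or $\gamma_k(-r_j)$ for some $k\in S$. So the $O(T)$ residues in the sum are uniformly $O(e^{-LT})$ for every $L$.

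For large $T$, the function $G_T$ is holomorphic for $|r-Tr_0|<Tr_0/3$ and $\theta$ near $\theta_0$. There it is bounded by $e^{CT}$. This follows from (1) outside small discs about the $r_j$, and from the maximum principle inside them. If $\operatorname{Im}r\ne0$, then
$$T^{-1}\log|F(Tr,\theta)|\to\pi(M+m)|\operatorname{Im}r|.$$
Hence the psh functions $T^{-1}\log|G_T(Tr,\theta)|$ are uniformly bounded above and converge a.e. to $v$ near $(r_0,\theta_0)$. So $v$ is psh there.

The remaining points have $r=0$, or have $\theta$ in a finite set modulo 1. They lie on finitely many complex lines, which are removable because $v$ is locally bounded above. This proves the claim.

For real vectors $p$ and $q\ne0$, we have $r(p+sq)=\pm s|q|+O(1)$, $s\in\mathbf C$. Thus $v(p+sq)-2\pi R_1|q|\operatorname{Im}s$ is bounded above for $\operatorname{Im}s\ge0$, and it is nonpositive for real $s$. By the Phragmén–Lindelöf principle, $v(z)\le2\pi R_1|\operatorname{Im}z|$. A psh function bounded above on $\mathbf C^2$ is constant, so $R_1\ge0$.

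Finally, Hartogs' lemma [6, Theorem 4.1.9] says that a continuous majorant of $u$ majorizes $u_T-o(1)$ on the unit sphere. Since the original sequence was arbitrary, (10) follows. ∎

*Proof of Theorem 6(b), assuming (a).* Let $0\ne f\in PW_R$ vanish on $\Lambda$, and put $g_k=f\circ\gamma_k$. We first verify (9). If $g_k$ has $\nu$ zeros in $|t-T|\le h$, then division by the linear factors gives
$$\max_{|t-T|\le h}|g_k|\le2^{-\nu}\max_{|t-T|\le5h}|g_k|\le2^{-\nu}\exp\big(C(T+h)e^{10\pi h}\big).\tag{11}$$
If $D_k=0$, take $h=L$ and use (6).

If $0<D_k<\infty$, take $h=\sqrt T/10$. Since $N(T+h)/N(T)\to e^{\kappa/20}>1$, we have $\nu\ge cN(T)$. Since $\pi<\kappa$, it follows that for large $T$,
$$\max_{|t-T|\le\sqrt T/10}|g_k|\le e^{-c'N(T)}.\tag{12}$$

If $D_k=\infty$, then $g_k\equiv0$ by (1), (7), and Lemma 11 with $a=R$.

Thus Lemma 12 applies. For $\sigma\le1$ we have $x\le|\gamma_k(t)|=O(N(x))$ and $|y|=o(N(x))$. By (7) and (10), each $g_k$ with $k\notin S$ satisfies the hypothesis of Lemma 11 with $a=R_1$. Hence $D_k\le R_1$ for $M-m$ values of $k$. Since also $R_1\ge0$, we obtain $R\ge(M+m)/2+D_{m+1}$. ∎

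*Proof of Corollary 7, assuming Theorem 6(a).* We have $n_k(T)=O(T^2)$, so (5) gives $\mathcal R(\Lambda)\le M/2$. The converse is Beurling's weak limit argument, as used in [7] and [9].

Suppose $0\ne f\in PW_R$ vanishes on $\Lambda$, where $R<M/2$. After multiplying by $\mu$ and increasing $R$ slightly, we may assume that $f$ is a Schwartz function. Let $f_j=\zeta_+^jf\in PW_R$ attain its maximum modulus on $\hat{\mathbf R}^2$ at $p_j$. Then $|p_j|\to\infty$, since $f$ does not have compact support. Along a subsequence, $f_j(p_j+\cdot)/f_j(p_j)$ converges to an entire function $f_\infty$ with $f_\infty(0)=1$ and $|f_\infty(z)|\le e^{2\pi R|\operatorname{Im}z|}$.

We may also assume that each $A_k-p_j$ converges to a family of lines $\{p:p\cdot q\in c+a_k+\mathbf Z\}$, where $|q|=1$. On each line the zeros of $f_\infty$ have gaps at most $1/M$. Since $2R<M$, Jensen's formula shows that $f_\infty$ vanishes on these lines. It then has zeros of density $M$ on $\mathbf Rq$, and so it vanishes there too. This contradicts $f_\infty(0)=1$. ∎

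## 6. WEIGHTS

The first weight is a converse to Lemma 11. Let $P=\{x+iy:x\ge0,\ |y|\le\sqrt x\}$.

**Lemma 13** *Let $\{t_n\}\subseteq[0,\infty)$ have counting function $n(T)$, and suppose $\bar D=\limsup n(T)/N(T)<D<\infty$. Put $\Phi(t)=2\pi D|\operatorname{Im}\gamma_1(t)|$. There is a subharmonic function $u$ on $\mathbf C$ such that*

*(a) $u(t)\le\log|t-t_n|+O(1)$ near each $t_n$;*

*(b) $u(t)\le\Phi(t)+C\log(2+|t|)$ for all $t$;*

*(c) $u(t)\ge\Phi(t)-C$ if $\operatorname{dist}(t,P)\ge1$.*

*Proof.* Let $\xi=\xi_2(t)$, and let $s_n=\xi_2(t_n)$ for $t_n\ge1$. Then
$$\#\{s_n\le s\}\le(\bar D+o(1))\kappa^2e^{-3}\frac s{\log^2s}.$$
Consequently,
$$\sum_n\frac{2s_n}{s_n^2+s^2}\le\sum_n\frac2{\max(s_n,s)}=2\int_s^\infty\frac{\#\{s_n\le v\}}{v^2}dv\le\frac{2\kappa^2e^{-3}\bar D+o(1)}{\log s}.\tag{13}$$
In particular, the Blaschke sum
$$p(t)=\sum_n\log\Big|\frac{s_n-\xi}{s_n+\xi}\Big|=-\sum_n\operatorname{artanh}\frac{2s_n\operatorname{Re}\xi}{s_n^2+|\xi|^2}$$
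converges. For large $x$ it is subharmonic in $\{\sigma<1\}$, where $|\arg\xi|<\pi$. It is nonpositive in $\{\sigma\le-2\}$, where $|\arg\xi|<\pi/2$ by (8).

In the two bands $-3<\sigma<1$, formulas (7) and (8) give
$$-\operatorname{Re}\xi=e^3xN(x)\,\frac{\kappa(\sigma+1+o(1))}{4\pi\sqrt x},\qquad\log|\xi|\sim\kappa\sqrt x.$$
The arguments of artanh are uniformly $o(1)$ there. Hence (13) yields
$$p(t)=\pi N(x)\big(d(t)(\sigma+1)+o(1)\big),\qquad\text{where }0\le d(t)\le\bar D.\tag{14}$$

We join $p$ to $\Phi$ by using the fact that $1+\sigma$ is tangent to $e^\sigma$. Let $\beta(\sigma)=e^\sigma-1-\sigma$ for $\sigma\le0$, and let $\beta(\sigma)=0$ for $\sigma\ge0$. Choose $D'\in(\bar D,D)$ so close to $D$ that $(D-D')e^{-2}-D'<-\bar D$. Set
$$q=\Phi-\pi D'N(x)\beta(\sigma).$$
In the upper band, (3) gives $\Phi=\pi D|te^{-2\pi it}|\,|1-(\bar t/t)e^{-4\pi y}|$, and the last factor tends to 1 in $C^2$. The lower band is symmetric. Since $\beta\in C^{1,1}$ and $\beta''\le e^\sigma$, in both bands we have
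$$\Delta q=4\pi^3N(x)\big(De^\sigma-D'\beta''(\sigma)+o(1)\big)>0$$
for large $x$. By (7) and (14), for large $x$ we also have $q<p$ near $\sigma=-2$, $q>p$ near $\sigma=0$, and $p<\Phi$ for $-2\le\sigma\le0$.

Define $u_0=p$ on $\{x>0,\ \sigma\le-2\}$, $u_0=\max(p,q)$ on $\{x>0,\ -2\le\sigma\le0\}$, and $u_0=\Phi$ elsewhere. Outside a large disc $|t|\le T_0$, this function is subharmonic, satisfies (a) and $u_0\le\Phi$, and equals $\Phi$ off $P$.

Choose $T_0<T_1<T_2<T_3$ with $T_3\notin\{t_n\}$. For large $C$, the function $u_1=u_0+C\log(|t|/T_2)$ is negative near $|t|=T_1$ and positive near $|t|=T_3$. Replace it by $\max(u_1,0)$ between these circles, and by $0$ inside the smaller one. Adding $\sum_{t_n<T_3}\log|t-t_n|$ gives $u$. ∎

The second weight distinguishes a spiral from its mirror image. Let $\vartheta:\mathbf R\to[0,1]$ be smooth, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Write $\eta=\operatorname{Im}r$ and $b=\operatorname{Im}\theta$, and put
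$$\chi_1(r)=\vartheta\Big(\frac{\operatorname{Re}r}{\sqrt{1+\eta^2}}-1\Big),\qquad\chi_2(r)=\vartheta\Big(\frac{\operatorname{Re}r}{\sqrt{1+\eta^2}}-3\Big).$$
Then $\chi_1=1$ near $\operatorname{supp}\chi_2$. On $\operatorname{supp}d\chi_j$ we have
$$1\le|r|\le C(1+|\eta|),\qquad|\nabla\chi_j|\le C|r|^{-1},\qquad|\nabla^2\chi_j|\le C|r|^{-2}.\tag{15}$$
Let $\ell(s)=\log(2\cosh\pi s)$ and $w_k=r-\theta-a_k\in\mathbf C/\mathbf Z$. For $\operatorname{Re}t>0$, the point $\gamma_k(t)$ is given by $r=t$, $w_k=0$. Define
$$W_k=\max\big\{\log|2\sin\pi w_k|-\ell(\operatorname{Im}w_k),\ -\chi_2(r)|r|^{3/4}\big\}.$$
This function is continuous and nonpositive, and it vanishes where $\chi_2=0$. We extend $W_k$, and all products containing a factor $\chi_j(r)$, by zero to $\mathbf C^2$.

**Lemma 14** *There is a continuous psh function $U$ on $\mathbf C^2$ such that every $U+W_k$ is psh and*
$$|r|^{3/4}\le U(z)\le\pi|\operatorname{Im}z|+C(1+|z|)^{7/8}.$$
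*For $\operatorname{Re}r\ge1$, its gradient in the variables $(r,\theta)$ is $O(|z|)$.*

*Proof.* Let $\mathcal L$ denote the Levi form, and put $\mathfrak h=|dr/r|^2+|d\theta|^2$. The function
$$\psi=(|\zeta_+|^{3/4}+|\zeta_-|^{3/4})(1+|r|^{1/8})$$
is a sum of four psh functions, and $|r|^{3/4}\le\psi\le C(1+|z|)^{7/8}$. Let $|r|\ge1/2$, and choose the sign for which $|\zeta_\pm|\ge|z|$. The two corresponding terms give
$$\mathcal L\psi\ge c|z|^{3/4}\Big(|d\log\zeta_\pm|^2+\big|\tfrac34d\log\zeta_\pm+\tfrac18d\log r\big|^2\Big)\ge c'|z|^{3/4}\,\mathfrak h,\tag{16}$$
because $d\log\zeta_\pm=dr/r\pm2\pi i\,d\theta$.

Since $\ell$ is even and convex, $\ell(\eta)$ is a subharmonic function of $r^2$. It is therefore psh on $\mathbf C^2$. Note that $\operatorname{Im}w_k=\eta-b$, and put
$$H=\ell(\eta-b)-\ell(\eta),\qquad V=\ell(\eta)+\chi_1H\ge0.$$
We have
$$|H|\le\pi|b|,\qquad|\partial_bH|\le\pi,\qquad|\partial_\eta H|\le C\,\frac{1+|b|}{1+|\eta|}.$$
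The last bound is trivial if $|b|\ge|\eta|/2$; otherwise $\partial_\eta H=O(e^{-\pi|\eta|})$.

The form $\mathcal LV$ is the sum of $(1-\chi_1)\mathcal L\ell(\eta)+\chi_1\mathcal L\ell(\eta-b)\ge0$ and terms containing derivatives of $\chi_1$. By (15), those terms are bounded in absolute value by $C(1+|b|)\mathfrak h$. By (4), $1+|b|\le C|z|^{3/4}$ when $|r|\ge1$. In addition,
$$\big|\mathcal L(\chi_2|r|^{3/4})\big|\le C|r|^{3/4}|dr/r|^2\le C|z|^{3/4}\mathfrak h .$$
By (16), $U=V+C_0\psi$ is psh for large $C_0\geq1$. On the interior of $\{\chi_1=1\}$,
$$U+W_k=\max\big\{\log|2\sin\pi w_k|+C_0\psi,\ \ \ell(\operatorname{Im}w_k)-\chi_2|r|^{3/4}+C_0\psi\big\},$$
which is also psh for large $C_0$. Off the support of $\chi_2$ we have $U+W_k=U$. The remaining bounds follow directly from the formulas for $V$ and $\psi$. ∎

## 7. CONSTRUCTION OF ALIASES

We use Hörmander's theorem [5, Theorem 4.4.2] in the following form. Let $\omega$ be psh on $\mathbf C^n$, and let $\alpha$ be a $\bar\partial$-closed $(0,1)$-form for which the right side below is finite. Then $\bar\partial h=\alpha$ has a solution with
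$$\int|h|^2e^{-2\omega}(1+|z|^2)^{-2}\le\int|\alpha|^2e^{-2\omega}.\tag{17}$$
We always take the solution of least norm, which depends linearly on $\alpha$.

**Theorem 15** *Suppose $D_1<D<\infty$ and $R>M/2+D$. Then some nonzero entire function satisfying (2) vanishes on $\Lambda$.*

*Proof.* Choose $\epsilon>0$ with $R_0=(1+\epsilon)M/2+D<R$. By Lemma 14, the functions
$$\varphi=2\pi D|\operatorname{Im}z|+(1+\epsilon)MU,\qquad\varphi^*=\varphi+(1+\epsilon)\sum_kW_k$$
are psh, and $\varphi^*\le\varphi$. Put $\varphi_k=\varphi\circ\gamma_k$ and $Q(t)=(1+|t|^2)^{1/2}\cosh(2\pi\operatorname{Im}t)$. We represent $w_k$ by its value nearest to 0. For $\operatorname{Re}t\ge3$, formula (4) and the gradient bound give
$$|z|\asymp Q(t),\quad|\varphi(z)-\varphi_k(t)|\le C\qquad\text{if }|r-t|,\,|w_k|\le1/Q(t).\tag{18}$$

Let $\Omega=\{t:\operatorname{dist}(t,P)<3\}$. Let $X$ be the Banach space of $M$-tuples $g=(g_k)$ of holomorphic functions on $\Omega$ with
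$$\|g\|=\max_k\sup_\Omega|g_k|e^{-\varphi_k}<\infty.$$
We shall construct a linear map $\mathcal E$ from $X$ to entire functions satisfying (2) with $R_0$ in place of $R$, and a compact operator $\mathcal K:X\to X$, such that
$$(\mathcal Eg)(\gamma_k(t))=g_k(t)-(\mathcal Kg)_k(t)\quad\text{whenever }t\ge0\text{ and }\gamma_k(t)\in\Lambda.\tag{19}$$
In the estimates we assume $\|g\|\le1$. The constants $C$, including exponents, do not depend on $g$.

*Step 1: extension to $\mathbf C$.* Let $u_k$ be given by Lemma 13 for the sample parameters on $A_k$. The function
$$\omega_k=u_k+(\varphi_k-\Phi)+\log(1+|t|^2)$$
is subharmonic, since $\varphi_k-\Phi=(1+\epsilon)MU\circ\gamma_k$. Let $\chi_0$ be a smooth cutoff with bounded gradient, equal to 1 where $\operatorname{dist}(t,P)\le1$ and to 0 where $\operatorname{dist}(t,P)\ge2$. By Lemma 13(c),
$$\int|g_k\bar\partial\chi_0|^2e^{-2\omega_k}\le C.$$
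Solve $\bar\partial h_k=g_k\bar\partial\chi_0$ by (17). Near each sample parameter, $h_k$ is holomorphic and $e^{-2\omega_k}$ is not integrable, by Lemma 13(a). So $h_k$ vanishes at these points, and the entire function $\tilde g_k=\chi_0g_k-h_k$ agrees with $g_k$ there. By Lemma 13(b),
$$\int|\tilde g_k|^2e^{-2\varphi_k}(2+|t|)^{-C}\le C.$$
The mean value inequality and (18) give
$$|\tilde g_k(t)|\le CQ(t)^Ce^{\varphi_k(t)},\qquad\operatorname{Re}t\ge3.\tag{20}$$

*Step 2: approximate extension to $\mathbf C^2$.* Choose $0<\delta<1/2$ so that the $a_k$ are $2\delta$-separated modulo 1. Let $\tau$ be smooth on $\mathbf C$, with $\tau(w)=1$ for $|w|\le\delta/2$ and $\tau(w)=0$ for $|w|\ge\delta$. Define a smooth function on $\mathbf C^2$ by
$$F=\sum_k\chi_2(r)\,\tau(Q(r)w_k)\,\tilde g_k(r).$$
The terms have disjoint supports. On the support of the $k$th term, $W_j\ge-C$ for $j\ne k$.

Suppose $\bar\partial$ of the $k$th term is nonzero at a point. One possibility is that $|w_k|\ge\delta/(2Q(r))$, and then the first entry in the definition of $W_k$ is at least $-\log Q(r)-C$. The other is that $r\in\operatorname{supp}d\chi_2$, and then (15) shows that the second entry is at least $-C(1+|\eta|)\ge-C\log Q(r)$. Therefore
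$$\varphi^*\ge\varphi-C\log(2+|z|)\quad\text{on }\operatorname{supp}\bar\partial F.$$
The first derivatives of the cutoffs with respect to $z$ are $O(Q(r)^C)$. So (18) and (20) yield
$$|\bar\partial F|\le C(1+|z|)^Ce^{\varphi^*}.$$
Apply (17) with $\omega=\varphi^*+C\log(1+|z|^2)$. We obtain $h$ with $\bar\partial h=\bar\partial F$ and
$$\int|h|^2e^{-2\varphi^*}(1+|z|)^{-C}\le C.\tag{21}$$
The function $\mathcal Eg=F-h$ is entire, and $\int|\mathcal Eg|^2e^{-2\varphi}(1+|z|)^{-C}\le C$. Averaging over unit balls gives (2) with $R_0$ in place of $R$. Set
$$(\mathcal Kg)_k=\tilde g_k-(\mathcal Eg)\circ\gamma_k .$$
Then (19) holds. The functions $(\mathcal Kg)_k$ are entire, and they are locally bounded uniformly for $\|g\|\le1$.

*Step 3: compactness.* Let $t\in\Omega$ be large. Then $\log Q(t)=O(|t|^{1/2})$. Consider the bidisc
$$|r-t|<1/Q(t),\qquad|w_k|<\exp(-|t|^{3/4}).$$
On it $F=\tilde g_k(r)$. Thus $h$ is holomorphic there, and its value at the center is $(\mathcal Kg)_k(t)$. Moreover $W_k\le-|t|^{3/4}+C$ on the bidisc, so that
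$$\varphi^*\le\varphi_k(t)-(1+\epsilon)|t|^{3/4}+C.$$
The real Jacobian of $(r,w_k)\mapsto z$ is $4\pi^2|r|^2\ge1$. The mean value inequality and (21) therefore give
$$|(\mathcal Kg)_k(t)|\,e^{-\varphi_k(t)}\le CQ(t)^C\,e^{|t|^{3/4}}\,e^{-(1+\epsilon)|t|^{3/4}}\le C\exp\big(C|t|^{1/2}-\epsilon|t|^{3/4}\big).$$
The right side tends to 0. By Montel's theorem, $\mathcal K$ is a compact operator on $X$.

*Step 4: removal of the error.* The range of $I-\mathcal K$ has finite codimension $d$. Choose $R_0<\rho_0<\dots<\rho_d<R$, and consider the entire functions
$$f_0(z)=\sum_{j=0}^dc_j\cos2\pi\rho_jr .$$
On $\Omega$ we have $|f_0(\gamma_k(t))|\le Ce^{C|t|^{1/2}}$ and $\varphi_k(t)\ge|t|^{3/4}$. Hence $(f_0\circ\gamma_k)_k\in X$. For some nonzero $(c_j)$, this element equals $(I-\mathcal K)g$ with $g\in X$.

By (19), $f=f_0-\mathcal Eg$ vanishes on $\Lambda$, and it satisfies (2). Along $z=(is,0)$, $s\to+\infty$, we have $|f_0|\ge ce^{2\pi\rho_0s}$, whereas $|\mathcal Eg|\le e^{2\pi R_0s+o(s)}$. Therefore $f\not\equiv0$. ∎

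*Proof of Theorem 6(a).* The case $m=M$ follows from Example 4. Let $m<M$ with $D_{m+1}<\infty$, and let $R>(M-m)/2+D_{m+1}$. Apply Theorem 15 to the part of $\Lambda$ on the spirals $A_{m+1},\dots,A_M$. Multiply the resulting function by $\Pi_1\cdots\Pi_m$. The product is nonzero, vanishes on $\Lambda$, and satisfies (2) with $R+m$ in place of $R$. Remark 2 now gives (5). ∎
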